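# A short proof of the approximation and sparsity estimates for edge-adapted (ENO-EA) reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ENO-EA procedure of Aràndiga, Cohen, Donat, Dyn and Matei reconstructs a bivariate function from its cell averages. We give a short, self-contained proof of its approximation properties. The procedure is the original one, of any degree $2m$, with two misprints corrected. The functions are periodic and piecewise $C^s$, $2\le s\le 2m+1$, with finitely many $C^2$ edges meeting at nonzero angles. We recover the uniform rate $h^{2/p}$ in $L^p$, the $w\ell^{2/3}$ sparsity of the multiscale coefficients and the adaptive rate $N^{-1}$ in $L^2$. For closed edges without corners or junctions, we recover the rates $h$ and $N^{-1}$ in the Hausdorff distance between graphs. The geometric case analysis of the original proof is replaced by one fact: the cell averages of a step image are samples of a single monotone function. For $s\ge3$, the sparsity improves to $w\ell^{1/2}$.

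## 1. Introduction

### 1.1 Background and motivation

In Harten's multiresolution framework [7], a function is reconstructed from its averages on cells of size $h$. The errors made in predicting the averages at size $h/2$ are its multiscale coefficients. Linear reconstructions lose their accuracy at a jump. In one dimension, subcell resolution [6, 2] repairs this by locating the jump inside its cell.

The ENO-EA procedure [1] extends this idea to images. It detects suspicious cells along rows and columns, and filters them by three tests. In each surviving cell, it joins two polynomials along an estimated line. The main result of [1], in its Section 4, is that this gives for piecewise smooth images the rates listed in the abstract.

### 1.2 Earlier analyses

The proof in [1] first studies a *step image*, which is constant on each side of a line. It distinguishes the ways in which the line can cross the cells and identifies an extremal configuration for each test. Several of these computations are left to the reader. The conclusions are then transferred, test by test, to curved edges below a critical scale.

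Related results concern other algorithms and narrower classes of functions. For characteristic functions, second-order recovery of the boundary is proved by Puckett [8] and by Cohen, Dolbeault, Mula and Somacal [4]. Higher orders are obtained in [5]. Amat, Levin, Ruiz-Álvarez and Yáñez [3] reach third order for $C^4$ pieces separated by a $C^4$ curve, when the jump is bounded below. We know of no proof for ENO-EA other than that of [1].

### 1.3 Objectives and outline

We derive the results of [1] from a single estimate, Theorem 1: if the data are close to those of a step image, then the reconstruction is proportionally close to that image. The estimate holds for every line, every jump height and every size of perturbation.

Two choices keep its proof short. First, we write the averages of a step image as $F(r)$, where $r$ is the offset of the cell from the line. Every test then becomes a comparison between values of $F$. Second, we never compare the labels of the perturbed data with those of the step image, since an arbitrarily small perturbation can change them. We show directly that no edge is missed and that surviving false alarms are harmless.

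Several ingredients are borrowed. The expression of a volume fraction through the offset of the line is classical; see Scardovelli and Zaleski [9]. The deduction of error bounds from exactness and stability is explicit in [4, 5]. From [1] we take the procedure, the comparison with a tangent step image, the unisolvence argument, the location of the line by row sums, and the counting of three types of cells. No result of these papers is assumed.

Section 2 treats detection and selection, and Section 3 proves Theorem 1. Section 4 defines the class of images and proves the main result, Theorem 2.

## 2. The detection and selection mechanism

### 2.1 Step images

Fix an integer $m\ge1$. Constants denoted by $K$ depend only on $m$. The cells are the closed squares $T_{k,l}=[kh,(k+1)h]\times[lh,(l+1)h]$, and $v_{k,l}$ is the average of a function $v$ over $T_{k,l}$.

The procedure acts on arbitrary data $u=(u_{k,l})$. We state its rules for rows and for $h=1$. The other cases follow by exchanging the axes and scaling. Where a rule leaves a choice, our results hold for every choice. With this convention, the procedure commutes with the symmetries of the grid and with the maps $u\mapsto a+bu$, $b\ne0$.

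Throughout this section, $g$ is the characteristic function of a half-plane $\{\alpha x+\beta y>\gamma\}$ with boundary $L$. By reflection we take $\alpha,\beta\ge0$. In Lemmas 2–4 we assume that

$$|u_{k,l}-g_{k,l}|\le\varepsilon\le\varepsilon_0\quad\text{for all }k,l,\tag{1}$$

where $\varepsilon_0>0$ is a sufficiently small absolute constant.

We call the rows *resolving* if $\beta\le\frac53\alpha$, and the columns *resolving* if $\alpha\le\frac53\beta$. At least one direction is resolving.

Suppose that the rows are resolving. Put $t=\beta/\alpha\in[0,\frac53]$, and let $x_l$ be the abscissa of $L$ at height $l+\frac12$. The *offset* of $T_{k,l}$ is $r_{k,l}=k+\frac12-x_l$. It increases by $1$ when we move one cell to the right, and by $t$ when we move one cell up. We have

$$g_{k,l}=F(r_{k,l}),\qquad F(r):=\bigl|\{(\xi,\zeta)\in[-\tfrac12,\tfrac12]^2:\ \xi+t\zeta<r\}\bigr|.\tag{2}$$

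A cell meets $L$ exactly when its offset satisfies $|r|\le w:=\frac{1+t}2$.

The function $F$ is jointly continuous in $(t,r)$. Its derivative is the convolution of two boxes of mass one and widths $1$ and $t$ (a single box if $t=0$). Thus $F'$ is even, at most $1$, nonincreasing in $|r|$, and positive on $(-w,w)$.

The horizontal jumps of the averages are given by

$$g_{n,l}-g_{n-1,l}=\phi(n-x_l),\qquad \phi(r):=F(r+\tfrac12)-F(r-\tfrac12)=\int_{-1/2}^{1/2}\Lambda(r+t\zeta)\,d\zeta,$$

where $\Lambda(r)=\max\{0,1-|r|\}$. We have $\phi=\Lambda$ if $t=0$, and $t\phi'(r)=\Lambda(r+\frac t2)-\Lambda(r-\frac t2)$ otherwise. Since $t<2$, it follows that

$$\phi\text{ is even, nonincreasing on }[0,\infty),\text{ and strictly decreasing on }[0,1].\tag{3}$$

Also, $\Lambda(r)\ge1-|r|$ gives $\phi(0)\ge1-\frac t4\ge\frac7{12}$.

### 2.2 Detection

In row $l$, the jump at the *node* $n\in\mathbb Z$ is $D_n=|u_{n,l}-u_{n-1,l}|$. A set of one or two consecutive nodes is *dominant* if each of its jumps strictly exceeds every jump at the $2m+2$ nodes on either side of the set. The cells adjacent to a dominant set are labeled HB (horizontally bad). The same rule in columns gives the label VB.

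We call *run* the two or three cells adjacent to a maximal dominant set.

**Lemma 1** *Two runs in the same row are separated by at least $2m+1$ cells.*

**Proof:** Let $A\ne B$ be maximal dominant sets at distance at most $2m+2$. Choose $a\in A\setminus B$ and $b\in B\setminus A$ as close together as possible. Dominance gives both $D_a>D_b$ and $D_b>D_a$, which is impossible. So $A$ and $B$ are at distance at least $2m+3$. ◇

From now on $\eta:=\frac1{30}$.

**Lemma 2** *If the rows are resolving, each row has a run that contains all its cells with $|r|<\frac32-\eta$, and only cells with $|r|\le\frac32+\eta$.*

**Proof:** By (3) and compactness, the gaps $\phi(\eta)-\phi(1-\eta)$ and $\phi(1-\eta)-\phi(1)$ have a positive lower bound over $t\in[0,\frac53]$. Take $4\varepsilon_0$ smaller than this bound, and note that $|D_n-\phi(n-x_l)|\le2\varepsilon$.

If $\operatorname{dist}(x_l,\mathbb Z)\ge\eta$, two nodes are within $1-\eta$ of $x_l$ and all others are at distance at least $1$. These two nodes form a dominant set. Its run consists of the three cells with $|r|<\frac32$.

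Otherwise, one node is within $\eta$ of $x_l$ and all others are at distance more than $1-\eta$. This node is dominant. Its two cells lie in a run, which can contain in addition only one of their two neighbors. Both neighbors satisfy $\bigl||r|-\frac32\bigr|<\eta$. ◇

We call the runs given by Lemma 2, in a resolving direction, *true*. All other runs are *false*. Since $w\le\frac43<\frac32-\eta$,

$$\text{a cell meeting }L\text{ lies in a true run in each resolving direction.}\tag{4}$$

### 2.3 Selection

Three tests follow the detection. Each is applied to all cells simultaneously.

**Admissibility.** A run in row $l$ keeps its labels if it belongs to a *configuration*. This is a family of runs, one in each of the rows $l-m,\dots,l+m$, in which consecutive runs share a column. By Lemma 1, a run shares a column with at most one run of an adjacent row, so the configuration is unique.

The *stencils* $S^-$ and $S^+$ consist of the $2m+1$ cells immediately to the left, respectively to the right, of each run of the configuration. By Lemma 1, they contain no cell of a horizontal run. Each stencil is connected through sides of cells, because the ends of consecutive runs differ by at most $2\le2m$ columns.

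**Orientation.** For a cell $T_{k,l}$ that still has both labels, put

$$H=\Bigl|\sum_{i=1}^2(u_{k+i,l}-u_{k-i,l})\Bigr|,\qquad V=\Bigl|\sum_{i=1}^2(u_{k,l+i}-u_{k,l-i})\Bigr|.$$

The cell keeps only HB if $H>V$, only VB if $V>H$, and either one of them if $H=V$.

**Stencil test.** For an HB cell, let $J$ be the sum of the jumps inside its run. For each of its stencils $S$, let $J_S$ be half the largest jump between a cell of $S$ and one of its two vertical neighbors. The label is removed if one of the stencils contains a VB cell and satisfies $J_S>J$.

Cells left without a label are called G (good).

**Remark 1** In the orientation rule printed in [1, §2.4], the two labels are interchanged. The rule above is the one used in that paper's analysis, in the proof of its Lemma 7.

**Lemma 3** *(i) True runs are admissible. A configuration containing a true run consists of true runs.*

*(ii) No cell meeting $L$ is G.*

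*(iii) If the columns are not resolving, every cell of a true horizontal run is HB after the orientation test and at the end. This includes every cell meeting $L$.*

**Proof:** We examine the three tests on true horizontal runs.

*Admissibility.* The line $L$ crosses the boundary between two consecutive rows at a point common to two cells of the same column. By (4), the true runs of these rows share that column. Since a run shares a column with at most one run of an adjacent row, (i) follows.

*Orientation.* Suppose that the columns are not resolving, so that $t<\frac35$. A cell of a true run has $|r|\le2$. For the exact data $(g_{k,l})$,

$$H-V=\sum_{i=1}^2\Bigl(\int_{r-i}^{r-it}F'+\int_{r+it}^{r+i}F'\Bigr).$$

This is positive whenever $|r|\le2$ and $0\le t\le\frac35$. Indeed, by symmetry take $r\ge0$, and choose $i\in\{1,2\}$ with $i-1\le r\le i$. Then $r-i\le0$ and $r-it\ge-t>-w$, so the interval $(r-i,r-it)$ meets $(-w,w)$. By compactness, $H-V$ has a positive lower bound. Passing to $u$ changes it by at most $8\varepsilon$, so the cell keeps the label HB.

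*Stencil test.* By Lemma 2, the first cell of a true run has $r\le-\frac12+\eta$ and the last has $r\ge\frac12-\eta$. Since $F'\le1$,

$$J\ge\phi(0)-2\eta-2\varepsilon\ge\tfrac{31}{60}-2\varepsilon>\tfrac12+\varepsilon\ge J_S .$$

So this test never removes a label that comes from a true run.

This proves (iii), and also (ii) when only one direction is resolving. When both are, a cell meeting $L$ lies in two true runs by (4). Whichever label it keeps then survives. ◇

### 2.4 False alarms

**Lemma 4** *Suppose that the final label of a cell $T$ comes from a false run. Then $g$ equals a constant $c\in\{0,1\}$ on $T$, and $|u_{k,l}-c|\le K\varepsilon$ on both stencils of $T$.*

**Proof:** Suppose first that the direction of the run is resolving, say horizontal. By Lemma 3(i), all runs of its configuration are false. The stencils contain no cell of a horizontal run. So by (4), the union of the configuration and its stencils misses $L$. This union is connected, hence $g$ is constant on it.

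Suppose now that the direction is not resolving. After exchanging the axes and translating, $T=T_{0,0}$ is VB and $t<\frac35$. By Lemma 3(iii), $T$ is not in a true horizontal run. Its offset $r$ therefore satisfies $|r|\ge\frac32-\eta=\frac{22}{15}$. Using the symmetry $(x,y,u)\mapsto(-x,-y,1-u)$, we may assume that $r$ is negative. Then

$$r+t<-\tfrac{13}{15}<-w\qquad\text{and}\qquad r+2t<0.\tag{5}$$

In particular $g_{0,l}=F(r+tl)=0$ for $l\le1$, and $g=0$ on $T$.

Write $D_n=|u_{0,n}-u_{0,n-1}|$, so that $D_n\le2\varepsilon$ for $n\le1$. The dominant set $A$ of the run of $T$ contains the node $0$ or the node $1$. Hence $D_n\le2\varepsilon$ at the $2m+2$ nodes on either side of $A$. The same bound holds on $A$, except possibly at $n=2$ when $A=\{1,2\}$. In that case $D_3\le2\varepsilon$. Since $F'$ is even and nonincreasing in $|r|$, the second inequality in (5) gives

$$g_{0,2}-g_{0,1}\le g_{0,3}-g_{0,2}\le4\varepsilon ,$$

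and so $D_2\le6\varepsilon$. Consequently $J\le8\varepsilon$, and $|u_{0,l}|\le K\varepsilon$ on the part of each stencil lying in column $0$.

Let $S$ be one of the stencils. As $T$ has passed the stencil test, there are two possibilities.

- $S$ contains no HB cell. Then it misses $L$ by Lemma 3(iii), and $g$ is constant on $S$.
- $J_S\le J\le8\varepsilon$. Then the horizontal jumps of $(g_{k,l})$ at the cells of $S$ are at most $18\varepsilon$. So are the vertical jumps inside $S$, because $F(\rho+t)-F(\rho)\le F(\rho+1)-F(\rho)$ for every $\rho$.

In both cases $u$ varies by at most $20\varepsilon$ between adjacent cells of $S$. Since $S$ is connected, the bound in column $0$ extends to all of $S$. ◇

## 3. The reconstruction procedure

### 3.1 Stencils and reconstruction rules

Let $\mathbb Q_{2m}$ be the space of polynomials of degree at most $2m$ in each variable. For a stencil $S$, let $p_S\in\mathbb Q_{2m}$ have the averages $u_{k,l}$ on the cells of $S$. Lemma 5 shows that it exists and is unique. The reconstruction $\mathcal Ru$ is defined cell by cell.

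**On a G cell $T$**, we set $\mathcal Ru=p_S$, where $S$ is a $(2m+1)\times(2m+1)$ square of cells containing $T$. The centered square is used if all its cells are G. Otherwise $S$ is any such square that minimizes the *cost*, which is the sum of the jumps between adjacent cells of $S$.

**On an HB cell in row $l$**, consider the runs of its configuration in the rows $i=l\pm1$. If the run in row $i$ extends from $x=q$ to $x=q+n$, put

$$\hat x_i=q+n\,\frac{\bar u-b}{a-b}.\tag{6}$$

Here $\bar u$ is the mean of the data over the run, and $a,b$ are the data in the cells just to its left and right. If $a=b$, any value of $\hat x_i$ is allowed. Let $\hat L$ be the line through the two points $(\hat x_i,i+\frac12)$. We set $\mathcal Ru=p_{S^-}$ to the left of $\hat L$, and $\mathcal Ru=p_{S^+}$ to its right.

**Remark 2** Our cost is the one described in words in [1, §3.2]. The range of indices in formula (53) of that paper leaves out one corner cell, which must be included.

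Every rule involves a bounded number of neighbors. So there is $M=M(m)$ such that $\mathcal Ru$ on $T$ depends only on the data in the square $I_T$ of $(2M+1)^2$ cells centered at $T$.

**Lemma 5** *The polynomials $p_S$ are well defined. For every $P\in\mathbb Q_{2m}$,*

$$\|\mathcal Ru-P\|_{L^\infty(T)}\le K\max|u_{k,l}-P_{k,l}|,$$

*where the maximum is over the cells of the stencils used for $T$.*

**Proof:** Up to exchanging the axes, a stencil has $2m+1$ rows of $2m+1$ cells. Let $p\in\mathbb Q_{2m}$ have zero averages on it. The polynomial $\tilde p(x,y)=\int_{[0,1]^2}p(x+\xi,y+\zeta)\,d\xi\,d\zeta$ belongs to $\mathbb Q_{2m}$ and has the same terms of highest total degree as $p$. It has $2m+1$ zeros on each of $2m+1$ horizontal lines. Hence $\tilde p=0$ and $p=0$, and unisolvence follows by counting dimensions.

The estimate holds because $u\mapsto p_S$ is linear and reproduces $P$, and only finitely many stencils can occur relative to $T$. ◇

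### 3.2 Stability near step images

**Theorem 1** *Let $g$ take the constant values $g_-$ and $g_+$ on the two sides of a line. Let $T$ be a cell of size $h$, and assume that $|u_{k,l}-g_{k,l}|\le e$ on $I_T$. Then there is a function $g^*:T\to\{g_-,g_+\}$ such that*

$$\|\mathcal Ru-g^*\|_{L^\infty(T)}\le Ke\qquad\text{and}\qquad\|g^*-g\|_{L^1(T)}\le Keh^2 .$$

**Proof:** Put $\delta=|g_+-g_-|$. If $e\ge\varepsilon_0\delta$, take $g^*=g$. Lemma 5 with $P=g_-$ gives $|\mathcal Ru-g|\le K(e+\delta)\le Ke$ on $T$.

Otherwise, replace the data outside $I_T$ by those of $g$, and normalize to the setting (1) with $\varepsilon=e/\delta$. We must prove the two bounds with $h=1$ and with $\varepsilon$ in place of $e$.

*Case 1: $T$ is G.* By Lemma 3(ii), $T$ misses $L$, so $g$ equals a constant $c$ on $T$. If the centered square consists of G cells, it also misses $L$, and its data are within $\varepsilon$ of $c$.

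If it does not, note that one of the squares having $T$ as a corner misses $L$, namely one that extends away from $L$. Its cost is at most $K\varepsilon$, and so is the cost of the selected square. As the latter contains $T$, its data are within $K\varepsilon$ of $c$. In both situations Lemma 5 applies with $P=c$, and we take $g^*=g$.

*Case 2: the label of $T$ comes from a false run.* Lemmas 4 and 5 give the result with $g^*=g$, wherever $\hat L$ lies.

*Case 3: the label of $T$ comes from a true run,* say horizontal. The whole configuration consists of true runs. By (4), $g=0$ on $S^-$ and $g=1$ on $S^+$. Let $g^*$ be $0$ to the left of $\hat L$ and $1$ to its right. The bound of Lemma 5, applied to each stencil separately, gives $|\mathcal Ru-g^*|\le K\varepsilon$ on $T$.

For the exact data, (6) has $a=0$ and $b=1$. Moreover $n\bar u=q+n-x_i$, which is the area of the run to the right of $L$. Thus (6) returns exactly $x_i$. For the data $u$, each of $a$, $b$, $\bar u$ moves by at most $\varepsilon$, so $|\hat x_i-x_i|\le K\varepsilon$. The horizontal distance between $\hat L$ and $L$ is therefore at most $K\varepsilon$ throughout the row of $T$. This gives $\|g^*-g\|_{L^1(T)}\le K\varepsilon$. ◇

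## 4. Approximation results

Let $1\le s\le2m+1$. We consider images $f$ with an edge set $E$, subject to the following conditions.

- The image has period $1$ in each variable, and errors are measured over one period. This disposes of boundary effects, which are not treated in [1].
- Modulo translations, $E$ is a finite union of compact simple $C^2$ arcs and simple closed $C^2$ curves. These meet only at endpoints of arcs, called *vertices*. The arcs leave each vertex in distinct directions.
- The $C^s$ norms of $f$ on the open convex sets disjoint from $E$ are uniformly bounded.

Corners and T-junctions are allowed, and the jump of $f$ may vanish. The condition on directions ensures that only a bounded number of cells per scale see more than one arc, as the analysis in [1, §4] also requires.

We take $h=2^{-j}$, $j\ge0$, and write $\mathcal R_hf$ for the reconstruction from the averages of $f$. Constants $C$ may depend on $f$, $E$, $m$, $s$ and $p$.

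### 4.1 Local accuracy

Let $\rho h$ be the diameter of $I_T$. We call $T$ *regular* if $I_T$ misses $E$.

Otherwise, pick $z_0\in E\cap I_T$. Let $Q\supset I_T$ be the square with center $z_0$ and half-side $\rho h$ whose sides are parallel to the tangent and the normal at $z_0$. The curves have bounded curvature and meet at nonzero angles. Hence there are $h_0,C_0>0$ with the following property. If $h\le h_0$ and $T$ is at distance at least $C_0h$ from the vertices, then $E\cap Q$ is a single graph over the tangent, crossing $Q$ and staying within $Ch^2\le\rho h/2$ of the tangent.

We call such a cell an *edge cell*, and the remaining cells *exceptional*. Per period, the numbers of regular, edge and exceptional cells of size $h$ are at most

$$Ch^{-2},\qquad Ch^{-1},\qquad C.\tag{7}$$

**Lemma 6** *For $1\le p\le\infty$, the error $\|f-\mathcal R_hf\|_{L^p(T)}$ is at most*

$$Ch^{s+2/p},\qquad Ch^{3/p},\qquad Ch^{2/p}\tag{8}$$

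*on regular, edge and exceptional cells respectively. On an edge cell, each value of $\mathcal R_hf$ is within $Ch$ of a value taken by $f$ in $Q$.*

**Proof:** Lemma 5 with $P=0$ gives $|f-\mathcal R_hf|\le C$ everywhere, which settles the exceptional cells. On a regular cell, apply it with a Taylor polynomial $P$ of degree $\lceil s\rceil-1\le2m$, for which $|f-P|\le Ch^s$ on $I_T$.

On an edge cell, $Q\setminus E$ has two components $Q_\pm$. Any two points of the same component are joined inside it by a path of length at most $Ch$. So $|f-g_\pm|\le Ch$ on $Q_\pm$, where $g_\pm$ is any fixed value of $f$ on $Q_\pm$.

Let $g$ take the values $g_\pm$ on the corresponding sides of the tangent. The region between $E$ and the tangent has area at most $Ch^3$ in $Q$, so $\|f-g\|_{L^1(Q)}\le Ch^3$. Theorem 1 therefore applies with $e=Ch$. It gives the last assertion, and also

$$\|f-\mathcal R_hf\|_{L^1(T)}\le\|f-g\|_{L^1(T)}+\|g-g^*\|_{L^1(T)}+\|g^*-\mathcal R_hf\|_{L^1(T)}\le Ch^3 .$$

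Since the error is bounded, the estimate $Ch^{3/p}$ follows. ◇

### 4.2 Approximation and sparsity

The *multiscale coefficients* attached to a cell $T$ of size $h$ are the $L^2$-normalized prediction errors

$$d_\lambda=\int_T(f-\mathcal R_hf)\,\psi_\lambda ,$$

where $\psi_\lambda$ runs over the three Haar functions on $T$, with $|\psi_\lambda|=h^{-1}$. They are unchanged if a constant is added to $\mathcal R_hf$ on $T$ to match the average of $f$, as consistency in Harten's framework requires.

The *adaptive approximation* depends on a tolerance $0<\theta\le1$ and an indicator $\omega(T)$. Starting from the unit square, we split a cell into four whenever $\omega(T)\ge\theta$. Let $N_\theta$ be the number of final cells, and let $\mathcal A_\theta f$ equal $\mathcal R_hf$ on each final cell of size $h$.

Finally, $d(f,v)$ denotes the Hausdorff distance between the graphs of $f$ and $v$, taken away from their discontinuity sets.

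**Theorem 2** *Let $f$ satisfy the three conditions above with $1\le s\le2m+1$, and let $1\le p<\infty$.*

*(i) $\|f-\mathcal R_hf\|_{L^p}\le Ch^{\min\{s,\,2/p\}}$.*

*(ii) For all $\theta>0$, we have $\#\{\lambda:|d_\lambda|\ge\theta\}\le C\theta^{-q}$ with $q=\max\{\frac2{s+1},\frac12\}$. In particular, $(d_\lambda)\in w\ell^{2/3}$ if $s\ge2$, and $(d_\lambda)\in w\ell^{1/2}$ if $s\ge3$.*

*(iii) With $\omega(T)=\|f-\mathcal R_hf\|_{L^p(T)}$,*

$$\|f-\mathcal A_\theta f\|_{L^p}\le CN_\theta^{-\min\{s/2,\,2/p\}}.$$

*(iv) If $E$ has no vertices, then $d(f,\mathcal R_hf)\le Ch$. In that case, with $\omega(T)=\min\{h,\|f-\mathcal R_hf\|_{L^\infty(T)}\}$,*

$$d(f,\mathcal A_\theta f)\le C\theta\le CN_\theta^{-\min\{s/2,\,1\}}.$$

**Proof:** By (7) and (8), $\|f-\mathcal R_hf\|_{L^p}^p\le C(h^{sp}+h^2)$, which is (i).

For the other statements, suppose that a quantity $\omega(T)$ is bounded by $Ch^a$, $Ch^b$ and $Ch^c$ on the three types of cells, with $a,b,c>0$. Summing (7) over the dyadic scales at which these bounds reach $\theta$, we obtain

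$$\#\{T:\omega(T)\ge\theta\}\le C\theta^{-\max\{2/a,\,1/b\}}.\tag{9}$$

The exceptional cells contribute only a logarithm, which is absorbed. Each split adds three cells, so (9) also bounds $N_\theta$ for $\theta\le1$.

For (ii), use $|d_\lambda|\le h^{-1}\|f-\mathcal R_hf\|_{L^1(T)}$. By (8), we may take $(a,b,c)=(s+1,2,1)$ in (9).

For (iii), put $\sigma=\min\{\frac s2,\frac2p\}$. Then (8) and (9) give $\theta\le CN_\theta^{-\sigma-1/p}$. Each final cell has error less than $\theta$, so the total error is at most $\theta N_\theta^{1/p}\le CN_\theta^{-\sigma}$.

For (iv), the bound on $N_\theta$ is (9) with $(a,b,c)=(s,1,1)$. Let $h$ be the dyadic number in $[\theta/2,\theta)$. Every final cell either has uniform error less than $\theta$ or has size $h$. The uniform partition has this property too, with $\theta=2h$. So it suffices to show $d(f,v)\le C\theta$ for the reconstruction $v$ on any such partition. As $f$ and $v$ are bounded, we may assume that $h$ is small, and then no cell of size $h$ is exceptional.

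By Lemma 6, $|f-v|\le C\theta$ outside the edge cells of size $h$. On those cells, each value $v(z)$ is within $Ch$ of a value taken by $f$ within distance $Ch$ of $z$. So the graph of $v$ lies within $C\theta$ of the graph of $f$.

Conversely, let $z\notin E$. Since $E$ is a disjoint union of closed $C^2$ curves, we can move $z$ by at most $Ch$ along the normal, without crossing $E$, to a point $z'$ with $\operatorname{dist}(z',E)>\rho h$. Then $z'$ lies in no edge cell of size $h$. Therefore

$$|f(z)-v(z')|\le|f(z)-f(z')|+|f(z')-v(z')|\le C\theta .\qquad ◇$$

**Remark 3** Theorem 2 contains the estimates (94), (95), (98), (102), (103) and (105) of [1]. The adaptive rate $N^{-2/p}$ is part (iii) with $s\ge4/p$, a condition that is implicit in estimate (99) of that paper. The gain in (ii) for $s\ge3$ comes from bounding the coefficients by the local $L^1$ error instead of the local $L^2$ error.

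## 5. Conclusions

The behavior of ENO-EA near an edge is governed by the profile $F$. Its shape places a run around the line, with a margin, in every resolving row or column. Its monotonicity decides the orientation test and makes surviving false alarms harmless. The resulting stability estimate holds for any jump height, so the approximation results follow from Taylor's formula and a count of cells.

Part (ii) of Theorem 2 concerns only the size of the coefficients. The rate obtained by keeping the $N$ largest of them and inverting the nonlinear transform is stated as a conjecture in [1], and is not addressed here.
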